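# When Optimal Learning Rates Grow with the Token Budget: Exact Scaling Relations for Sign and LMO Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws obtained by minimizing convergence bounds prescribe a learning rate that falls with the token budget $T$, yet several large empirical studies find that it rises. We explain this conflict by analyzing the actual loss on a fixed problem. Suppose the batch size grows as $T^p$, the tuned peak learning rate scales as $T^q$, and the tuned excess loss decays as $T^{-r}$. For signSGD with momentum on coordinate-separable convex problems with Gaussian noise and a sharp direction, we determine the set of possible triples $(p,q,r)$, up to one boundary. Without annealing, $q=\min\{p/2-r,-r/2\}$, so the loss law determines the learning-rate law. With annealing, a slowly decaying loss and a growing batch force the learning rate to increase. For small batches, the upper limit on $q$ holds for every norm, including Muon's, and for nonconvex, nonseparable losses. Finally, each of four mutually inconsistent empirical laws is the unique jointly optimal law of a smooth convex problem in two dimensions.

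## 1 Introduction

Large training runs are configured by extrapolating hyperparameters from short ones. The fitted laws disagree even in sign. Two studies report a learning rate that decreases with the token budget [3, 6], and two report one that increases [4, 5].

Shulgin et al. [1] derive such laws by minimizing Kovalev's convergence bound [2] for methods based on a linear minimization oracle (LMO). At fixed momentum they obtain $b^\star\propto T^{1/2}$ and $\eta^\star\propto T^{-1/4}$. Their bound cannot produce a growing optimal learning rate. They ask whether the discrepancy comes from the training protocol, from the assumptions, or from slack in the bound.

A tight worst-case bound would not settle this question. The worst problem changes with $T$, whereas an empirical law is measured on a single problem. We therefore ask which exponents a single problem can have, and we put no stability restriction on the learning rate.

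**(i)** For signSGD with momentum on every separable convex problem with Gaussian noise, we bound the loss from both sides (Theorem 1). The smoothness term depends on the final step sizes, which annealing makes much smaller than the peak. We also prove a lower bound for all norms and for nonconvex losses (Theorem 2).

**(ii)** We characterize the possible exponents in the separable class (Theorem 3). At constant step size they satisfy an identity, of which the law in [1] is the case $p=r=1/2$. Under linear decay, every problem with $2r<p<1-r/2$ has a growing optimal learning rate.

**(iii)** Growth survives joint tuning of the batch size, in two dimensions and under the assumptions of [1] (Theorem 4). Annealing alone can thus reverse the sign.

**A note on scope.** The bound in [1] concerns the gradient norm. We study the population loss, which is the quantity the empirical studies tune. All results are asymptotic in $T$.

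## 2 Preliminaries

Let $f$ be smooth and bounded below, and write $F=f-\inf f$. We assume $F(x^0)>0$. The budget is $T=bK$, for $K$ steps at batch size $b$. Integer rounding affects only constants and is ignored.

**Optimizers.** Let $g^k$ average $b$ independent unbiased gradient samples at $x^k$. With $\beta=1-\alpha\in[0,1)$ and $m^0=0$, the LMO method [7] is

$$
m^{k+1}=\beta m^k+\alpha g^k,\qquad x^{k+1}=x^k+\eta_ku^k,\qquad u^k\in\arg\min_{\|u\|\le1}\langle m^{k+1},u\rangle .
\tag{1}
$$

The $\ell_\infty$ norm gives signSGD with momentum [8], and the spectral norm gives Muon [9].

**Schedules.** A nonincreasing schedule has *peak* $\eta$ and *order* $\kappa\ge0$ if, up to fixed constant factors,

$$
\eta_k\asymp\eta\,(1-k/K)^\kappa,\qquad 0\le k<K .
$$

A constant step, or decay to a fixed fraction of the peak, has order $0$. Linear decay to zero has order $1$, also when it follows a plateau covering a fixed fraction of the run. Cosine decay to zero has order $2$.

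**Performance.** Put $\ell=\log^2T$ and $W=\lceil\ell^3/\alpha\rceil$, and define

$$
\mathrm{risk}_T=\max_{K-W\le k\le K}\mathbb E F(x^k).
$$

We use a short final window because a single iterate can land on a minimizer by arithmetic coincidence. The symbols $\lesssim$ and $\tilde O$ hide constants and powers of $\log T$. Theorems 1 and 2 assume that $\eta\le T^{A}$ and $b/\alpha\le T^{1-c_1}$ for fixed $A,c_1>0$, and that $T$ is large.

**Problem classes.** A problem is *decoupled* if the following hold.

- $F(x)=\sum_i\varphi_i(x_i)$, with finitely or countably many coordinates.
- Each $\varphi_i$ is convex and $L_i$-smooth, with infimum $0$.
- The noise of one sample in coordinate $i$ is additive and distributed as $N(0,\sigma_i^2)$.
- $\Delta=F(x^0)$, $L=\sum_iL_i$ and $\sigma=\sum_i\sigma_i$ are finite.

Minimizers need not exist. The class contains the noisy quadratic model [10] with any spectrum for which these sums are finite. On decoupled problems we run signSGD with momentum. Muon produces the same iterates when the coordinates are the coefficients of $v_iw_i^\top$, for orthonormal families $(v_i)$ and $(w_i)$, and the noise lies in their span.

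An arbitrary problem has a *sharp direction* $a\ne0$ if

$$
F(x)\ge\mu\min\{1,(\langle a,x\rangle-a_0)^2\}
\tag{2}
$$

for some $\mu>0$ and $a_0\in\mathbb R$. A decoupled problem is *sharp* if $\sigma_1>0$ and $\varphi_1$ satisfies (2).

## 3 Derivation of Scaling Laws

The bounds involve four combinations of the hyperparameters:

$$
B=\frac b\alpha,\qquad H=\eta K,\qquad t=H\sqrt B,\qquad h=H\Big(\frac BT\Big)^{\kappa+1}.
$$

Here $B$ is the effective batch size and $H$ is the distance the method can travel. The ratio $t/T=\eta/\sqrt{\alpha b}$ is the noise level at the peak. The length $h$ is the distance covered in the last $1/\alpha$ steps. At fixed momentum, $h\asymp\eta K^{-\kappa}$.

### 3.1 Two-sided bounds on a fixed problem

For a decoupled problem, let $\Phi_B(\tau)=F(y(\tau))$, where $y(0)=x^0$ and

$$
\dot y_i=-\operatorname{sign}(\varphi_i'(y_i))\,\min\Big\{1,\frac{\sqrt B\,|\varphi_i'(y_i)|}{\sigma_i}\Big\}.
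\tag{3}
$$

If $\sigma_i=0$, the coordinate moves at unit speed until it reaches a minimizer.

**Theorem 1 (Loss on a decoupled problem).** For every fixed $C>0$, up to an additive error $(\Delta+L+\sigma)T^{-C}$,

$$
\Phi_B(\ell H)-\tilde O\Big(\frac{\sigma t}{T}\Big)\ \le\ \mathrm{risk}_T\ \le\ 2\Phi_B(H/\ell)+\tilde O\Big(\frac{\sigma t}{T}+Lh^2\Big).
\tag{4}
$$

The hidden constants do not depend on the problem.

The proof is in Appendices B.1 and B.2. The theorem allows $\eta\to\infty$. In that regime sharp coordinates oscillate widely for most of the run, but the cooldown reduces the cost of these oscillations to $Lh^2$.

The next result limits how much noise a cooldown can remove. It needs neither convexity nor separability, and it is proved in Appendix B.3.

**Theorem 2 (Lower bound for every norm).** Let $f$ be a smooth function on $\mathbb R^d$ with a sharp direction $a$, and let the sample noise be additive $N(0,\Sigma)$ with $\Sigma\succ0$. For every norm and every momentum, method (1) satisfies

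$$
\mathrm{risk}_T\gtrsim\min\Big\{\frac1B,\ \frac{t^2}{T},\ \frac{t^{1/(\kappa+1)}}{T}\Big\}.
\tag{5}
$$

If $|\langle a,u^{K-1}\rangle|$ is bounded below by a positive constant, as for signSGD with a sharp coordinate, then also

$$
\mathrm{risk}_T\ge c\min\{1,(\eta K^{-\kappa})^2\}.
\tag{6}
$$

The constants may depend on the problem and the norm.

### 3.2 Optimal asymptotics

Fix $\alpha$ and $\kappa$, let $b=T^p$ with $0\le p<1$, and tune $\eta$ over $(0,T^{\kappa+2}]$. By (6), larger values are useless on a sharp decoupled problem. Suppose the tuned risk is $T^{-r+o(1)}$ with $r>0$.

We call a sequence of hyperparameters *optimal* if its risk is $T^{-r+o(1)}$. The problem *obeys the law* $(p,q,r)$ if some optimal sequence has $\eta=T^{q+o(1)}$. It obeys the law *strictly* if every optimal sequence does. Define

$$
q_{\rm noise}=\frac p2+\kappa-(\kappa+1)r,\qquad q_{\rm step}=\kappa(1-p)-\frac r2 .
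$$

**Theorem 3 (The possible scaling laws).**

1. If a sharp decoupled problem obeys $(p,q,r)$, then $q\ge p-1$ and

$$
\boxed{\ \min\{p/2-r,\ q_{\rm step}\}\ \le\ q\ \le\ \min\{q_{\rm noise},\ q_{\rm step}\}.\ }
\tag{7}
$$

2. Every triple satisfying (7) and $q>p-1$ is obeyed strictly by a sharp decoupled problem. The upper endpoint is attained in two dimensions. The other values are attained by noisy quadratic models with countably many coordinates.

3. If $p<r$, the inequality $q\le q_{\rm noise}$ holds for every problem and every norm covered by Theorem 2.

The proof is in Appendices B.4 and B.5. When $\kappa=0$, the two sides of (7) coincide.

**Corollary 1 (Without annealing, the loss determines the learning rate).** Let $\kappa=0$. Every law obeyed by a sharp decoupled problem has

$$
q=\min\{p/2-r,\,-r/2\}<0 .
$$

More generally, let both $b$ and $\alpha$ follow power laws, with $b/\alpha\asymp T^{p'}$ and $p'<\min\{r,1\}$. Then every optimal sequence satisfies

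$$
\eta=\sqrt{\alpha b}\;T^{-r+o(1)} .
$$

**Corollary 2 (With annealing, growth is forced).** Let $\kappa>0$. If a sharp decoupled problem obeys $(p,q,r)$ with

$$
2r<p<1-\frac{r}{2\kappa},
$$

then $q>0$.

So far the batch path has been prescribed. The last theorem tunes the batch size too, as the empirical studies do. Its proof is in Appendix B.6.

**Theorem 4 (Jointly tuned learning rate and batch size).** Fix $\alpha$ and $\kappa$. Let $0<p<1$ and $p-1<q<\kappa(1-p)$, and set

$$
r=\min\Big\{2\big(\kappa(1-p)-q\big),\ \frac{\kappa+p/2-q}{\kappa+1}\Big\}.
$$

Suppose $3p\le2(1+q+r)$. Then there is a smooth convex problem on $\mathbb R^2$, with an unbiased oracle of bounded variance, on which signSGD with momentum has

$$
\inf_{\eta,b}\ \mathrm{risk}_T=T^{-r+o(1)} .
$$

Every optimal sequence for this problem satisfies $b=T^{p+o(1)}$ and $\eta=T^{q+o(1)}$.

## 4 Discussion and Connections with the Literature

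**Protocol, assumptions, or slack.** For signSGD with a sharp coordinate, (6) shows that a constant step size must vanish if the excess loss is to vanish. Tightening the constant-step analysis therefore cannot explain growth. The problem in Theorem 4 satisfies the assumptions of [1], so those need not fail either. Annealing is enough.

The table lists the exponents collected in [1, Table 1]. Every row satisfies $3p\le2(1+q)$, so Theorem 4 applies at the indicated orders.

| Study | $p$ | $q$ | Realized as a unique joint optimum for |
|---|---|---|---|
| DeepSeek [3] | 0.3271 | −0.1250 | $\kappa\ge0$ |
| Filatov et al. [6] | 0.45 | −0.28 | $\kappa\ge0$ |
| StepLaw [4] | 0.571 | 0.307 | $\kappa\ge0.72$ |
| von Rütte et al. [5] | 0.8225 | 0.2806 | $\kappa\ge1.59$ |

These studies use different protocols, and we do not claim that our examples describe their networks. For signSGD, a positive exponent fitted without annealing must either be transient or come from a loss with no sharp coordinate.

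**Fixed and growing batches.** Both signs can occur on one problem. Take the quadratic model of Appendix B.5 with $\gamma=7/6$, $r=1/4$ and linear decay. For every $p<2/3$, its tuned loss is $T^{-1/4+o(1)}$ and its optimal peak is $\sqrt b\,T^{-1/8+o(1)}$. The peak falls at fixed batch size and rises whenever $p>1/4$.

The range in Corollary 2 is also realistic. With the data exponent $r=0.28$ of [11] and cosine decay, it is $0.56<p<0.93$.

**Bound minimization and momentum.** The rule $\eta^\star\propto\sqrt{\alpha b}\,T^{-1/2}$ of [1] is the case $r=1/2$ of Corollary 1. In the range of that corollary, its dependence on $\alpha$ and $b$ is correct on every sharp decoupled problem, while its exponent in $T$ must be replaced by the loss exponent. Islamov et al. [12] minimize an upper bound on the loss and obtain $b\propto T^{2/3}$, again with a decreasing step size.

**Solvable models.** The closest results compute scaling laws in power-law linear regression. Kim et al. [13] and Wang et al. [14] treat signSGD, the latter under the constraint $\sqrt b\,\eta\lesssim1$. Wen et al. [15] relate the optimal peak and the optimal loss in a phase where the peak vanishes, and Bordelon and Mori [16] optimize the whole schedule. Our results cover arbitrary convex coordinates, momentum and unbounded peaks, and they characterize the exponents over a class of problems. The regression analyses allow coupling between coordinates, which Theorem 1 does not.

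**Origins of the ingredients.** Square-root batch scaling and a saturating drift like (3) appear in SDE analyses [18, 19]. The two branches of (3) agree with the transition from square-root to linear scaling found by Dang et al. [17]. Our two-dimensional example is a minimal form of the river-valley picture [20], and its skewed noise follows the counterexamples in [23]. The last-visit argument goes back to queueing theory [21] and has been used for the final iterate of one-dimensional SGD [22].

## 5 Conclusion

On a fixed problem, the exponents of batch size, learning rate and loss constrain one another. Within the sharp decoupled class, (7) and $q\ge p-1$ are all the constraints, apart from the undecided boundary $q=p-1$. They determine the learning rate when there is no annealing. With annealing, they force it to grow when the loss decays slowly and the batch grows at an intermediate rate.

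**Limitations and future work.** The lower limit in (7) is proved only for decoupled problems and the extension in Appendix C. We do not claim it for general coupled Hessians, where oscillations in sharp directions can disturb flat ones. The exact characterization assumes fixed momentum and Gaussian noise. We do not treat warmup or weight decay, and we report no experiments.

# Appendix

## A Budget transfer summary

Given the loss exponent $r$ and the batch exponent $p$, the optimal peak scales with an exponent $q$ in the following range.

| Schedule | Smallest $q$ | Largest $q$ |
|---|---|---|
| Constant | $\min\{\frac p2-r,\,-\frac r2\}$ | the same |
| Linear to zero | $\min\{\frac p2-r,\,1-p-\frac r2\}$ | $\min\{\frac p2+1-2r,\,1-p-\frac r2\}$ |
| Cosine to zero | $\min\{\frac p2-r,\,2-2p-\frac r2\}$ | $\min\{\frac p2+2-3r,\,2-2p-\frac r2\}$ |

## B Proofs

The letters $c,C$ denote positive constants that may change between lines. A quantity is *negligible* if it is smaller than every power of $1/T$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

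Put $n=\lceil\ell/\alpha\rceil$, so that $\beta^n$ is negligible. Write $H[j,k)=\sum_{j\le i<k}\eta_i$, and set $\eta_K=0$. Both $H[0,K/2)$ and $H[0,K)$ are comparable to $H$.

### B.1 One coordinate, path by path

Fix a coordinate of a decoupled problem and drop its index. Let $M=\varphi(x^0)+L+\sigma$, which we may assume is positive. Since $\varphi'^2\le2L\varphi$ and $|x^k-x^0|\le CH$, every slope met by the method has magnitude at most $MT^{O(1)}$.

For a large constant $A'$, define

$$
s=\frac\sigma{\sqrt B},\qquad \nu(\varepsilon)=\min\Big\{1,\frac\varepsilon s\Big\},\qquad \nu_0=\sqrt{\frac{\ell W}K},\qquad \varepsilon_0=\max\{s\nu_0,\,MT^{-A'}\}.
$$

The flow (3) has speed $\nu(|\varphi'|)$. We have $\nu_0\le\nu(\varepsilon_0)\le1$ and

$$
\varepsilon_0\,\nu(\varepsilon_0)H\le \ell\, sW\eta+MHT^{-A'},\qquad sW\eta\lesssim\sigma t/T .
\tag{8}
$$

Every statement below has a mirror image under $x\mapsto-x$, and we use both.

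**Lemma 1 (Drift).** W.o.p., the following hold for all $\varepsilon\ge\varepsilon_0$ and all $j\le k\le K$.

(a) If $\varphi'(x^i)\ge\varepsilon$ for $j\le i<k$, then $x^j-x^k\ge c\nu(\varepsilon)H[j,k)-CW\eta_j/\nu(\varepsilon)$.

(b) If $\varphi'(x^i)\le\varepsilon$ for $j\le i<k$, then $x^j-x^k\le C\nu(\varepsilon)H$.

*Proof.* Write $m^{i+1}=\bar m_i+Z_i$, where $\bar m_i$ is the moving average of the true gradients and $Z_i$ is that of the noise. We first show that w.o.p., for all integer intervals $I\subset[0,K)$ and all $\varepsilon\ge\varepsilon_0/2$,

$$
c\nu(\varepsilon)|I|-\sqrt{W|I|}\ \le\ \sum_{i\in I}\operatorname{sign}(Z_i+\varepsilon)\ \le\ C\nu(\varepsilon)|I|+\sqrt{W|I|}.
\tag{9}
$$

This is trivial if $\sigma=0$. Otherwise, for $i\ge n$ write $Z_i=Z_i'+\beta^nZ_{i-n}$. W.o.p. the second term is always at most $\varepsilon_0/4$ in magnitude. Each summand in (9) then lies between $\operatorname{sign}(Z_i'+\varepsilon/2)$ and $\operatorname{sign}(Z_i'+3\varepsilon/2)$.

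The variable $Z_i'$ is centered Gaussian with variance in $[s^2/3,s^2]$, so both signs have mean comparable to $\nu(\varepsilon)$. Within a residue class modulo $n$, the $Z_i'$ are independent. Hoeffding's inequality and the triangle inequality over the classes show that the centered sums have sub-Gaussian norm at most $C\sqrt{n|I|}$. A deviation of $\frac12\sqrt{W|I|}$ therefore has negligible probability. The indices $i<n$ contribute at most $2\sqrt{n|I|}$.

A union bound over intervals and over $O(\log T)$ dyadic values of $\varepsilon$, together with monotonicity in $\varepsilon$, proves (9).

In case (a), $\bar m_i\ge\varepsilon/2$ for $j+n\le i<k$, because the gradients before time $j$ have negligible weight. By (9) and the AM–GM inequality, every initial segment $I$ of $[j,k)$ satisfies

$$
\sum_{i\in I}\operatorname{sign}(m^{i+1})\ge c\nu(\varepsilon)|I|-CW/\nu(\varepsilon).
$$

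Summation by parts against the nonincreasing weights $\eta_i$ gives (a).

In case (b), $\bar m_i\le2\varepsilon$ for the same indices. The same argument bounds $x^j-x^k$ by $C\nu(\varepsilon)H+C\eta\sqrt{WK}$. Finally, $\eta\sqrt{WK}\le\nu_0H\le\nu(\varepsilon)H$. ∎

We work on this event for the rest of B.1 and in B.2.

**Lemma 2 (Last visit).** Let $K-W\le k\le K$, $\varepsilon\ge\varepsilon_0$ and $\nu=\nu(\varepsilon)$.

(a) If $\varphi'(z)\ge\varepsilon$ and $x^j\le z$ for some $j\le k$, then

$$
x^k-z\le D(\varepsilon):=\frac{CW\eta}{\nu}\min\Big\{1,\frac{W}{\nu^2K}\Big\}^{\kappa}.
$$

(b) If $\varphi'(z)\le\varepsilon$ and $x^j\ge z$ for some $j\le k$, then $z-x^k\le C\nu H$.

*Proof.* Take the last such $j$. We may assume $j<k$.

In case (a), all later slopes are at least $\varepsilon$ by convexity. Lemma 1(a) gives

$$
x^k-z\le CW\eta_j/\nu-c\nu H[j,k).
$$

If $K-j\ge4W$, the shape of the schedule gives $H[j,k)\ge c(K-j)\eta_j$. The right side is therefore nonpositive unless $K-j\le CW/\nu^2$. In that case $\eta_j\le C\eta\min\{1,W/(\nu^2K)\}^\kappa$, which proves (a).

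For (b), apply Lemma 1(b) from time $j+1$ and use $\eta_j\le C\nu H$. ∎

Let $w_\varepsilon=\inf\{x:\varphi'(x)\ge\varepsilon\}$. It exceeds $-\infty$ because $\varphi$ is bounded below.

**Lemma 3 (Arrival).** Let $z<x^0$ and $\varphi'(z)\ge\varepsilon_0$. Let $\tau(z)$ be the time at which the flow reaches $z$.

(a) If $\tau(z)\le H/\ell$, then $x^j\le z$ for some $j\le K/2$.

(b) If $x^k\le z$ for some $k\ge K-W$, then $\tau(z)\le\ell H$.

*Proof.* Put $\varepsilon_i=2^i\varepsilon_0$ and $z_i=\min\{x^0,\max\{z,w_{\varepsilon_i}\}\}$. Then $z_0=z$, and $z_J=x^0$ for some $J=O(\log T)$. On each nonempty interval $(z_i,z_{i+1})$ the slope lies in $[\varepsilon_i,2\varepsilon_i]$. Hence

$$
\tau(z)\asymp\sum_{i<J}\frac{z_{i+1}-z_i}{\nu(\varepsilon_i)} .
\tag{10}
$$

For (b), apply Lemma 2(b) at $z_{i+1}$ with slope $2\varepsilon_i$. Each term of (10) is at most $CH$, and $CJ\le\ell$.

For (a), let $k_i$ be the first time with $x^k\le z_i$, truncated at $K$. Then $0=k_J\le\dots\le k_0$. Between times $k_{i+1}$ and $k_i-1$ the slope is at least $\varepsilon_i$, and the net leftward movement is at most $z_{i+1}-z_i$. By Lemma 1(a),

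$$
H[k_{i+1},k_i)\le C\,\frac{z_{i+1}-z_i}{\nu(\varepsilon_i)}+\frac{CW\eta}{\nu_0^2}.
$$

The last term equals $CH/\ell$. Summing over $i$ gives $H[0,k_0)\le CJH/\ell=o(H)$, so $k_0\le K/2$. ∎

### B.2 Proof of Theorem 1

Assume by symmetry that $\varphi'(x^0)\ge0$, and fix $k\ge K-W$.

**Lower bound.** If $x^k\ge x^0$, then $\varphi(x^k)\ge\varphi(x^0)\ge\varphi(y(\ell H))$. Otherwise put $z=\max\{x^k,\min\{x^0,w_{\varepsilon_0}\}\}$. Lemma 3(b) gives $\varphi(y(\ell H))\le\varphi(z)$, and this is trivial if $z=x^0$. If $x^k<z$, then $\varphi'(z)\le\varepsilon_0$. Convexity and Lemma 2(b) then give

$$
\varphi(z)-\varphi(x^k)\le C\varepsilon_0\nu(\varepsilon_0)H,
$$

which is bounded by (8).

**Upper bound.** Let $y=y(H/\ell)$ and $z=\min\{x^0,\max\{y,w_{\varepsilon_0}\}\}$. If $y<z$, the slope between them is at most $\varepsilon_0$. Thus

$$
\varphi(z)\le\varphi(y)+\varepsilon_0\nu(\varepsilon_0)H .
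$$

By Lemma 3(a), some iterate before time $k$ is at most $z$. Also $x^0\ge z$. We treat the case $x^k>z$, and the other case is its mirror image. Integrating over slope levels,

$$
\varphi(x^k)-\varphi(z)\le\int_0^\infty\big(x^k-\max\{z,w_\varepsilon\}\big)_+\,d\varepsilon .
$$

Put $\bar\varepsilon=\max\{s,\varepsilon_0\}$ and split the integral into three ranges.

- For $\varepsilon\le\varepsilon_0$, the mirror image of Lemma 2(b) bounds the integrand by $C\nu(\varepsilon_0)H$. This range is covered by (8).
- For $\varepsilon_0<\varepsilon\le\bar\varepsilon$, Lemma 2(a) bounds the integrand by $CW\eta s/\varepsilon$. This range contributes $\tilde O(\sigma t/T)$.
- For $\varepsilon>\bar\varepsilon$, the integrand is at most $\bar D=D(\bar\varepsilon)=\tilde O(h)$. It vanishes for $\varepsilon>\varphi'(x^k)$, and $\varphi'(x^k)\le\max\{\varphi'(z),\bar\varepsilon\}+L\bar D$. This range contributes at most $\bar D(|\varphi'(z)|+L\bar D)\le\varphi(z)+2L\bar D^2$.

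Hence $\varphi(x^k)\le2\varphi(y)+\tilde O(\sigma t/T+Lh^2)+CMHT^{-A'}$.

Off the event of Lemma 1, the loss is at most $MT^{O(1)}$, so this event changes expectations by a negligible multiple of $M$. Taking $A'$ large and summing over the coordinates proves (4). ∎

### B.3 Proof of Theorem 2

Inequality (6) follows from (2), because $\langle a,x^{K-1}\rangle$ and $\langle a,x^K\rangle$ differ by at least $c\eta K^{-\kappa}$.

For (5), we compare the end of the run with a run driven by noise alone. Let $\mathcal F_j$ be the history before batch $j$ is drawn. Let $Q$ be the law obtained by deleting $\nabla f$ from the updates at times $j,\dots,j'-1$. The chain rule for relative entropy and Pinsker's inequality bound the conditional total variation distance between the true law and $Q$:

$$
\mathrm{TV}^2\le Cb\sum_{j\le k<j'}\mathbb E\big[\|\nabla f(x^k)\|_2^2\,\big|\,\mathcal F_j\big].
\tag{11}
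$$

Under $Q$, the momentum is a Gaussian autoregression with stationary law $\pi=N(0,\Sigma/((2-\alpha)B))$. After $n$ steps, its conditional distance from $\pi$ is at most $C\beta^n(1+\sqrt B\|m^j\|_2)$. All fixed moments of this quantity are negligible. The LMO is unique almost everywhere, so under $\pi$ its output is symmetric.

For a window length $N\in[W,K]$, put

$$
\bar\eta=\eta(N/K)^\kappa,\qquad v=\frac{N\bar\eta^2}{\alpha},\qquad G^2=\max_{K-N\le k\le K}\mathbb E\|\nabla f(x^k)\|_2^2 .
$$

**Step 1: if $bNG^2\le C\ell^{-5}$, then $\mathbb EF(x^K)\ge c\,\ell^{-2}\min\{1,v\}$.**

Delete the gradient from time $K-N$ on. By (11), probabilities change by $O(\ell^{-5/2})$. Write

$$
\langle a,x^K\rangle=\langle a,x^{K-N}\rangle+O(n\bar\eta)+Y,\qquad Y=\sum_{j=K-N+n}^{K-1}\eta_j\langle a,u^j\rangle .
$$

Since $\alpha N\ge\ell^3$, we have $n\bar\eta=o(\sqrt v)$. Under $Q$, up to negligible error, $Y$ is independent of $\mathcal F_{K-N}$ and is computed from the stationary chain. In particular it is symmetric.

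Let $\psi(m)$ be the inner product of $a$ with the LMO output at $m$. Along each line $m+\lambda a$, the function $\psi$ is nonincreasing and passes from $\|a\|_\star$ to $-\|a\|_\star$. A sample of $\pi$ is a Gaussian multiple of $a$ plus an independent remainder. So $\psi$ is strictly correlated with that multiple, and its first Hermite component $\psi_1$ is nonzero. Its norm does not depend on $B$ or $\alpha$, because $\psi$ is scale invariant.

Mehler's formula gives

$$
\operatorname{Cov}\big(\psi(m^j),\psi(m^k)\big)=\sum_{i\ge1}\beta^{i|j-k|}\|\psi_i\|_{L^2(\pi)}^2\ge c\beta^{|j-k|}.
$$

Steps in the first half of the window are comparable to $\bar\eta$, so $\mathbb EY^2\ge cv$.

Within each residue class modulo $n+1$, the variables $u^j-\mathbb E[u^j\mid\mathcal F_{j-n}]$ are bounded martingale differences. For the stationary chain the conditional means are negligible. Azuma's and Minkowski's inequalities give

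$$
\mathbb EY^4\le C(nN\bar\eta^2)^2\le C\ell^2v^2 .
$$

By the Paley–Zygmund inequality and symmetry, each of the events $Y\ge c\sqrt v$ and $Y\le-c\sqrt v$ has probability at least $c\ell^{-2}$. Whatever the value of $x^{K-N}$, one of them implies $|\langle a,x^K\rangle-a_0|\ge c\sqrt v/2$. Since $\ell^{-5/2}=o(\ell^{-2})$, this transfers to the true law. Then (2) completes the step.

**Step 2: if $N\bar\eta\sqrt B\le\ell^{-3}$, then $\mathrm{risk}_T\gtrsim v$.**

Apply (11) to the $n+1$ steps ending at $j$. For $j\ge K-N+n$, the $L^2$ norm of $\mathbb E[u^j\mid\mathcal F_{j-n}]$ is at most $C\sqrt{\ell B}\,G$ plus a negligible term. The martingale decomposition from Step 1 now gives, for all $k\ge K-N$,

$$
\big(\mathbb E\|x^K-x^k\|_2^2\big)^{1/2}\le C\sqrt{\ell v}+CN\bar\eta\sqrt{\ell B}\,G=C\sqrt{\ell v}+o(G).
$$

The gradient is Lipschitz and $\|\nabla f\|_2^2\le CF$. Therefore $G^2\le C(\mathrm{risk}_T+\ell v)$.

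If $\mathrm{risk}_T\ge v$, we are done. Otherwise

$$
bNG^2\le C\ell B(N\bar\eta)^2\le C\ell^{-5},
$$

and Step 1 applies. Here $v=(N\bar\eta)^2/(\alpha N)\le1$.

**Step 3: choice of the window.** We have

$$
N\bar\eta\sqrt B=t\,(N/K)^{\kappa+1},\qquad v=\frac{t^2}{T}\,(N/K)^{2\kappa+1}.
$$

If $N=W$ satisfies the condition of Step 2, take the largest $N\le K$ that does. Then $v\gtrsim\min\{t^2,t^{1/(\kappa+1)}\}/T$.

Otherwise take $N=W$, for which $v\gtrsim1/B$ and $G^2\le C\,\mathrm{risk}_T$. Either $\mathrm{risk}_T\ge\ell^{-5}/(bW)\gtrsim1/B$, or Step 1 applies. In both cases $\mathrm{risk}_T\gtrsim1/B$. ∎

### B.4 Necessity of the scaling relations

**Lemma 4 (An optimal learning rate cannot be small).** Consider a decoupled problem. Let $b$ and $\alpha$ follow power laws with $B\asymp T^{p'}$ and $p'<1$, and let the tuned risk be $T^{-r+o(1)}$. Then every optimal sequence satisfies $H\ge c$ and

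$$
t/T+h^2\ge T^{-r-o(1)} .
$$

*Proof.* Convexity gives $F(x^k)\ge\Delta-CH\sqrt{L\Delta}$. Since the risk vanishes, $H\ge c$.

Suppose that $t/T+h^2\le T^{-r-\delta}$ along a subsequence, for some $\delta>0$. The lower bound in (4) gives $\Phi_B(\ell H)\le T^{-r+o(1)}$. We show that a polynomially smaller budget reaches the same loss.

Let $T'=T^{1-\epsilon}$, and choose its learning rate so that $H'=HT^\epsilon$. For small $\epsilon$ this rate lies in the tuning range, because $h\le1$. We have $B'\asymp BT^{-\epsilon p'}$. The flow for $B'$ follows the same coordinate paths as the flow for $B$, at no less than $cT^{-\epsilon/2}$ times the speed. Hence $\Phi_{B'}(H'/\ell)\le\Phi_B(\ell H)$.

Moreover, $t'/T'\le CT^{2\epsilon}\,t/T$ and $h'\le CT^{(\kappa+2)\epsilon}h$. For small $\epsilon$, the upper bound in (4) gives $\mathrm{risk}_{T'}\le T^{-r+o(1)}$. This contradicts the tuned value $T^{-(1-\epsilon)r+o(1)}$ at budget $T'$. ∎

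**Proof of Theorem 3, parts 1 and 3.** At fixed momentum, the exponents of $H$, $t/T$ and $h$ are $q+1-p$, $q-p/2$ and $q-\kappa(1-p)$. Lemma 4 therefore gives $q\ge p-1$ and the lower limit in (7).

In the setting of part 3, continuity and $F(x^0)>0$ also give $H\ge c$. So $t\ge c$ in both settings. Apply Theorem 2, using only the first coordinate in the decoupled case. If $p<r$, the term $1/B$ in (5) is polynomially larger than the risk. Hence $t^{1/(\kappa+1)}/T\le T^{-r+o(1)}$, which is $q\le q_{\rm noise}$.

For a sharp decoupled problem, (6) gives $q\le q_{\rm step}$. This also covers $p\ge r$, because

$$
q_{\rm noise}-q_{\rm step}=(\kappa+\tfrac12)(p-r).\qquad ∎
$$

**Proof of the corollaries.** Only the second claim of Corollary 1 needs an argument. As above, (5) gives $t/T\le T^{-r+o(1)}$. For $\kappa=0$ we have $h^2=B(t/T)^2$, which is $o(t/T)$ because $p'<r$. Lemma 4 then gives $t/T\ge T^{-r-o(1)}$. ∎

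### B.5 Attainability of the scaling relations

Momentum is fixed from here on, so $n$ and $W$ are polylogarithmic. Put

$$
\Xi=\frac{t^{1/(\kappa+1)}}T+h^2=\frac1B\Big[(h\sqrt B)^{1/(\kappa+1)}+(h\sqrt B)^2\Big].
$$

**Lemma 5 (One quadratic coordinate).** Let $\varphi(x)=x^2/2$, $\sigma=1$ and $x^0\in[0,1]$.

(a) If $t\ge1$, then $\mathrm{risk}_T\gtrsim\min\{1,\Xi\}$.

(b) If $H\ge\ell^2(x^0+B^{-1/2})$, then $\mathrm{risk}_T\lesssim\Xi$.

*Proof.* For (a), use (5) when $h\sqrt B\le1$, and (6) otherwise.

For (b), we have $s=B^{-1/2}$. The flow reaches $\varepsilon_0$ within time $x^0+O(s\log T)\le H/\ell$. By Lemma 3(a), some iterate in the first half of the run is at most $\varepsilon_0$. Since $x^0\ge0$, Lemma 2(a) and its mirror image give

$$
|x^k|\le\varepsilon+D(\varepsilon)\qquad\text{for all }\varepsilon\ge\varepsilon_0 .
$$

Take $\varepsilon=\max\{\varepsilon_0,s\nu\}$, where $\nu=\min\{1,(h/s)^{1/(2\kappa+2)}\}$. Then $D(\varepsilon)\lesssim h\nu^{-2\kappa-1}\le h+s\nu$. Finally, $(s\nu)^2\le\Xi$ and $\varepsilon_0^2\lesssim1/T\le\Xi$. ∎

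We now prove part 2 of Theorem 3.

**The upper endpoint.** Let $\chi=q+1-p>0$ and $\omega=r/\chi$. Start at the origin and take

$$
f(x,y)=\frac{x^2}2+\varphi(y),\qquad
\varphi(y)=\begin{cases}(1+y)^{-\omega},&y\ge0,\\ 1-\omega y,&y<0,\end{cases}
\tag{12}
$$

with unit Gaussian noise in $x$ and no noise in $y$. Every step increases $y$, so its final loss is comparable to $(1+H)^{-\omega}$.

By Lemma 5, for $H\ge\ell^2$ the risk lies, up to logarithms, between $H^{-\omega}+\min\{1,\Xi\}$ and $H^{-\omega}+\Xi$. For $\eta=T^q$ with $q=\min\{q_{\rm noise},q_{\rm step}\}$, both $H^{-\omega}$ and $\Xi$ are of order $T^{-r}$. The first is a decreasing power of $\eta$, and the second is a sum of increasing powers. The law is therefore obeyed strictly.

**The remaining values.** Now $p/2-r\le q<\min\{q_{\rm noise},q_{\rm step}\}$, which implies $r<1$. Put

$$
\gamma=\frac{1+q-p/2}{1-r}\in[1,\kappa+1),\qquad \delta=\frac r{1-r},\qquad I=T^{1-r},
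$$

so that $I^{-\delta}=I/T=T^{-r}$. Consider the noisy quadratic model

$$
\sigma_i=\frac{i^{-\gamma}}{\log^2(i+1)},\qquad \varphi_i(x)=\frac{\sigma_i^2x^2}2,\qquad \sigma_ix_i^0=i^{-(1+\delta)/2}.
$$

It is sharp and decoupled. The variable $\sigma_ix_i$ follows the problem of Lemma 5, with $(H,t,h)$ multiplied by $\sigma_i$.

*Upper bound.* Take $\eta=\ell^5T^q$, so that $t\asymp\ell^5I^\gamma$. We check the condition of Lemma 5(b) for $i\le I$. First, $\sigma_it\ge c\ell^4$. Second,

$$
x_i^0/H\le C\ell\, i^{\gamma-(1+\delta)/2}/H .
$$

The right side is largest at $i=1$ or $i=I$. It is polynomially small at $i=1$ because $q>p-1$, and at $i=I$ because $p<1$. These coordinates therefore contribute

$$
\lesssim\frac1T\sum_{i\le I}(I/i)^{\gamma/(\kappa+1)}+h^2\lesssim T^{-r}.
$$

By Theorem 1, the coordinates $i>I$ contribute $\lesssim I^{-\delta}+tI^{1-\gamma}/T+h^2\lesssim T^{-r}$.

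*Larger learning rates.* Suppose $t\ge T^c$. Then $\gtrsim t^{1/\gamma}$ coordinates have $\sigma_it\ge1$, and each has risk $\gtrsim1/T$ by Lemma 5(a). The total risk is at least $(W+1)^{-1}$ times the sum of the coordinate risks. So $\mathrm{risk}_T\gtrsim t^{1/\gamma}/T$.

*Smaller learning rates.* Suppose $t\le I^\gamma T^{-\epsilon}$ for a small $\epsilon>0$. Consider the coordinates $i\ge I'=IT^{-\epsilon/(2\gamma)}$. By time $\ell H$, the flow has multiplied each of them by at least $e^{-\ell\sigma_it}=1-o(1)$. The lower bound in (4), applied to these coordinates, gives

$$
\mathrm{risk}_T\ge c\,I'^{-\delta}-\tilde O\big(tI'^{1-\gamma}/T\big)\ge c\,T^{-r+\epsilon\delta/(2\gamma)} .
$$

The tuned risk is thus $T^{-r+o(1)}$, and it is attained only when $t=I^\gamma T^{o(1)}$. That is, $\eta=T^{q+o(1)}$. ∎

### B.6 Proof of Theorem 4

Use (12), with the same $\chi$ and $\omega$ and the same noise in $x$. Put $\zeta=p/\chi$ and $\rho(y)=(1+y_+)^{-\zeta}$. With $U$ uniform on $[0,1]$, let one sample of the $y$-gradient be

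$$
\varphi'(y)\Big(\frac{2\cdot\mathbf 1\{U\le\rho(y)\}}{\rho(y)}-1\Big).
$$

This is unbiased. Its variance is at most $4\varphi'^2/\rho$, which is bounded when $\zeta\le2\omega+2$. That inequality is the hypothesis $3p\le2(1+q+r)$.

Call a sample *informative* if $U\le\rho(y)$. Informative samples push $y$ forward, and all others push it back. Along any run, sample gradients have magnitudes between $T^{-O(1)}$ and $T^{O(1)}$. Since $\beta^n$ is negligible, $n$ consecutive batch gradients of one sign and of magnitude at least $|\varphi'|/2$ determine the sign of the momentum.

**Upper bound.** Take $b=T^p$ and $\eta=T^q$. The definition of $r$ gives $\Xi\asymp T^{-r}$.

Let $Y_-=(b/n)^{1/\zeta}-1=T^{\chi-o(1)}$. For $y\le Y_-$ we have $b\rho(y)\ge n$. By Chernoff's bound, w.o.p. every batch drawn in this region has gradient at most $\varphi'(y)/2$.

If $y$ never exceeds $Y_-$, all its steps are forward. Otherwise it moves backward at most $n+1$ times after its last visit above $Y_-$. So throughout the final window,

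$$
y^k\ge\min\{cH,\ Y_--Cn\eta\}=T^{\chi-o(1)} .
$$

With Lemma 5(b), the risk is at most $T^{-r+o(1)}$.

**Lower bound.** Suppose $(\eta,b)$ has risk at most $T^{-r+\epsilon}$, for a small $\epsilon>0$. Since $y^k\le CH$, we have $H\ge T^{\chi-O(\epsilon)}$. The argument for (6) gives $h\le1$. As $h\asymp H/K^{\kappa+1}$, it follows that $K\ge T^c$, so the earlier lemmas apply.

Let $Y_+=(bn^3)^{1/\zeta}$. Mark a batch if one of its samples has $U\le\rho(Y_+)$. Batches are marked independently, each with probability at most $n^{-3}$. By Chernoff's bound, w.o.p. every time interval $I$ contains at most $|I|/n^2+n$ marks.

Consider an interval $I$ during which $y\ge Y_+$. Unmarked batches contain no informative sample. A forward step can therefore occur only within $n$ steps after a mark or after the start of $I$. Backward steps outnumber forward steps by at least $|I|/2-Cn^2$.

Summation by parts and the last-visit argument of Lemma 2(a) give $y^K\le Y_++\tilde O(h)$ w.o.p. Hence $\mathrm{risk}_T\gtrsim b^{-\omega/\zeta}=b^{-r/p}$, and so $b\ge T^{p-O(\epsilon)}$.

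Finally, Lemma 5(a) gives $\mathrm{risk}_T\gtrsim\min\{1,\Xi\}$. Both terms of $\Xi$ are monomials with positive powers of $H$ and $b$. The larger one is of order $T^{-r}$ at $(H,b)=(T^\chi,T^p)$. Therefore $\mathrm{risk}_T\ge T^{-r-O(\epsilon)}$, and both $H$ and $b$ lie within a factor $T^{O(\epsilon)}$ of these values. Letting $\epsilon\to0$ proves the theorem. ∎

## C Robustness to modified assumptions

**Coupling through the loss.** Let $F=\Psi(\varphi_1,\dots,\varphi_d)$, where $\Psi(0)=0$ and every partial derivative of $\Psi$ lies between two positive constants. Such a loss can be nonconvex and nonseparable.

Lemma 1 uses the gradient only through one-sided bounds, and $\partial_iF$ is a bounded positive multiple of $\varphi_i'(x_i)$. Since also $F\asymp\sum_i\varphi_i$, Theorem 1 holds up to constant factors. Lemma 4 and Corollary 2 follow as before.

**An arbitrary sharp layer.** Suppose that $r=2(\kappa(1-p)-q)\le p$ in Theorem 4. The coordinate $x$ can then be replaced by any finite-dimensional block $X$ with its own LMO, such as a Muon layer with full Gaussian noise. Its loss $f_1$ may be any smooth function satisfying

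$$
f_1(X^\star)=0,\qquad f_1(X)\ge\mu\|X-X^\star\|^2,\qquad \|\nabla f_1(X)\|_\star^2\ge\mu f_1(X).
$$

For the lower bound, the last step gives this block a risk of at least $ch^2$. This suffices, since $h^2\asymp T^{-r}$ at the claimed optimum.

For the upper bound, split the momentum error into noise and lag as in [24]. W.o.p., for $n\le k<K$,

$$
\|m^{k+1}-\nabla f_1(X^k)\|_\star\le C\ell B^{-1/2}+Cn\eta_{k-n}\le P\,(B^{-1/2}+\eta_k),
$$

where $P$ is polylogarithmic. By the descent lemma, $\sqrt{f_1}$ decreases by at least $c\eta_k$ whenever it exceeds $CP(B^{-1/2}+\eta_k)$.

The function $\sqrt{f_1}$ is Lipschitz, and $H$ is polynomially larger than $1+n\eta$. So $\sqrt{f_1}$ falls below this threshold before the final window. For $k$ in that window, let $j<k$ be the last time at which it is below. Then

$$
\sqrt{f_1(X^k)}\le CP(B^{-1/2}+\eta_j)-cH[j,k)\lesssim B^{-1/2}+h,
$$

as in Lemma 2(a). The block contributes $\lesssim1/B+h^2\lesssim T^{-r}$, and the conclusion of Theorem 4 is unchanged.
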